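# A Counterexample to Regularity of the Minimal Probability of Ruin under Level-Dependent Consumption Growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayraktar and Young proved that the minimal probability of lifetime ruin in a Black–Scholes market is a classical solution of its Hamilton–Jacobi–Bellman (HJB) equation when consumption is a geometric Brownian motion. We show that their theorem does not extend to consumption whose growth rate is a smooth function of its level. Take any market with a positive interest rate and risk premium, a sufficiently small hazard rate and consumption volatility, and a correlation $\rho<1$ sufficiently close to $1$. We construct a $C^\infty$ growth rate, constant outside a compact set, for which the minimal probability of ruin has no second wealth derivative at an interior point. The HJB equation then has no bounded nonnegative classical solution with the required boundary value, and smooth pasting fails for the concave dual. Near the singular point, the equation is exactly the one for geometric Brownian motion.

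**MSC 2020 Classification:** Primary 93E20, 91G10; Secondary 49L25, 35B65, 60G40.

## 1. Introduction and Motivation

An individual finances a random rate of consumption by trading a bond and a stock, and she minimizes the probability of running out of money before she dies. Bayraktar and Young (2011) study this problem when consumption is a geometric Brownian motion that is imperfectly correlated with the stock. Their main theorem states that the minimal probability of ruin $\psi$ is $C^2$ and strictly convex in wealth. The proof removes one state variable by scaling and then passes to a dual game of stopping and control.

The goal of this paper is to show that the conclusion can fail once the scaling is lost. We keep the market, the hazard rate, the volatility of consumption, and the correlation constant. We only replace the growth rate $a$ of consumption by a smooth function $a(c)$. For a small hazard rate, a small consumption volatility, and a correlation close to but less than $1$, we find $a(\cdot)$ and $c_*$ such that $\psi(\cdot,c_*)$ is affine up to a level $w_*$ and leaves that line quadratically. At this point, $0<\psi<1$. Our function $a$ is constant near $c_*$, so no purely local argument can prove $C^2$ regularity even for the equation of Bayraktar and Young.

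The closest positive results also rest on scaling. Bayraktar and Young (2008) treat lognormal consumption with time-dependent coefficients. Duffie, Fleming, Soner, and Zariphopoulou (1997) and Chen, Mereu, and Stelzer (2014) prove smoothness in utility maximization with lognormal income. Bayraktar, Hu, and Young (2011) use the duality without such a reduction, in a model with stochastic volatility. Our example does not concern their model, but it shows that regularity does not carry over automatically to additional state variables.

The earlier negative results that we know are of a different kind. For constant consumption, the explicit solution of Young (2004) can fail to be $C^2$, but only at the safe level, where it reaches $0$. Kramkov and Sîrbu (2006) give utility maximization problems whose values are not twice differentiable. Their examples violate bounds on risk aversion or a boundedness condition on prices. Our example is a diffusion model with smooth coefficients, and consumption carries unhedgeable risk in every state.

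The construction has two parts. In suitable variables, the concave dual of $\psi$ solves a heat equation, with the dual variable as time, plus a nonlinear term that comes from unhedgeable risk. We first build an explicit complete-market problem whose dual has a kink at a point where this term would vanish to high order. We then show that the kink, together with the curvature next to it, survives for $\rho<1$ if four parameters of $a(\cdot)$ are chosen correctly.

The second part uses improvement of flatness, in the manner of Caffarelli (1989) and Savin (2007). We remove finitely many growing modes by a topological argument, as Bricmont and Kupiainen (1994) and Merle and Zaag (1997) do for blow-up solutions. Because the dual is singular, our estimates have to be one-sided on half of each cylinder.

Section 2 states the results, Section 3 proves them following the outline in Section 3.1, and Section 4 concludes.

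## 2. Three Related Problems

### 2.1. Probability of Lifetime Ruin with Level-Dependent Consumption Growth

Let $B$ and $B^\perp$ be independent Brownian motions, and set $B^c=\rho B+\sqrt{1-\rho^2}\,B^\perp$. Consumption and wealth follow

$$dc_t=c_t\big(a(c_t)\,dt+b\,dB^c_t\big),\qquad dW_t=\big(rW_t+(\mu-r)\pi_t-c_t\big)dt+\sigma\pi_t\,dB_t. \tag{2.1}$$

A strategy $\pi$ is progressively measurable for the augmented filtration of $(B,B^\perp)$ and has locally square-integrable paths. Let $\tau_0=\inf\{t:W_t\le0\}$, and let the time of death $\tau_d$ be an independent exponential variable with parameter $\lambda>0$. For $W_0=w$ and $c_0=c$, define

$$\psi(w,c)=\inf_\pi\mathbb P(\tau_0<\tau_d)=\inf_\pi\mathbb E\,e^{-\lambda\tau_0}. \tag{2.2}$$

The HJB equation is

$$\lambda f=(rw-c)f_w+a(c)cf_c+\tfrac12b^2c^2f_{cc}+\inf_\pi\Big[(\mu-r)\pi f_w+\tfrac12\sigma^2\pi^2f_{ww}+\sigma\pi bc\rho f_{wc}\Big]. \tag{2.3}$$

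**Theorem 2.1.** *Let $\mu>r>0$ and $\sigma>0$. There is $\varepsilon_0>0$ such that, for all $\lambda,b\in(0,\varepsilon_0)$, there is $\rho_0\in(0,1)$ with the following property. For every $\rho\in(\rho_0,1)$, there exist constants $a_0$, $c_*>0$, $w_*\in(c_*/r,1)$, $\Gamma>0$, and a function $a\in C^\infty((0,\infty))$, equal to $a_0$ near $0$, near $c_*$, and near $\infty$, such that*

$$\psi(w,c_*)=\begin{cases}1-w,&0\le w\le w_*,\\[2pt] 1-w+\tfrac12\Gamma(w-w_*)^2+o\big((w-w_*)^2\big),&w\downarrow w_*.\end{cases} \tag{2.4}$$

*In particular, $\psi(\cdot,c_*)$ is not twice differentiable at $w_*$.*

The slope $-1$ reflects our choice of monetary unit. The examples satisfy $\mu-r>\sigma b\rho$, so the risk premium in the reduced problem of Bayraktar and Young (2011) is strictly positive for these parameters.

**Corollary 2.2.** *In the models of Theorem 2.1, the following hold.*

*(i) No bounded nonnegative $f\in C([0,\infty)\times(0,\infty))\cap C^2((0,\infty)^2)$ with $f(0,\cdot)=1$ solves (2.3).*

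*(ii) The concave dual $y\mapsto\min_{w\ge0}[\psi(w,c_*)+yw]$ equals $1$ for $y\ge1$ and has left derivative $w_*>0$ at $y=1$. Thus, smooth pasting fails.*

Both results are proved in Section 3.5.

### 2.2. The Concave Dual near a Contact Point

Set $\theta=(\mu-r)/\sigma$ and $k=\theta/\rho$. From now on, we write $\pi$ for $\sigma\pi$. Given $c_*>0$, write $c=c_*e^{bx}$ and $v(w,x)=\psi(w,c)$. Then

$$dX_t=\beta(X_t)\,dt+dB^c_t,\qquad \beta(x)=a(c_*e^{bx})/b-b/2. \tag{2.5}$$

All drifts $\beta$ below are bounded and Lipschitz, and they equal a constant $\beta_0$ on an open interval $I\ni0$. For $\eta>0$, define

$$U(\eta,x)=\inf_{w\ge0}\big[e^{kx}v(w,x)+\eta w\big]\le e^{kx}. \tag{2.6}$$

Let $h=r-\lambda+\frac12k^2-k\beta_0$, and define the affine operator

$$\mathcal Af=\tfrac12f_{xx}+(\beta_0-k)f_x+(h-r)f-h\eta f_\eta+\eta c_*e^{bx}. \tag{2.7}$$

Where $x\in I$ and $U<e^{kx}$, the formal dual of (2.3) is

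$$\mathcal AU+\frac{(1-\rho^2)U_{\eta x}^2}{2|U_{\eta\eta}|}=0. \tag{2.8}$$

Proposition 3.3 gives the precise version that we use.

Assume that $h>0$. We regard functions of $\eta$ also as functions of $t$ through $\eta=e^{2ht}$. With $\Lambda(t,x)=\exp\{(k-\beta_0)x+[2(h-r)-(k-\beta_0)^2]t\}$, we have

$$\mathcal A(f+\Lambda u)=\mathcal Af+\tfrac12\Lambda\,(u_{xx}-u_t). \tag{2.9}$$

Give $x$ degree one and $t$ degree two. Let $\mathcal P$ be the span of the heat polynomials

$$1,\quad x,\quad x^2+2t,\quad x^3+6tx,\quad x^4+12tx^2+12t^2.$$

Let $\mathcal Q=[-1,1]^2$. For $P\in\mathcal P$, let $\|P\|$ be the sum of the supremum norms on $\mathcal Q$ of its homogeneous parts. Define

$$Jf=(f,f_x,f_\eta,f_{\eta x},f_{\eta xx})\big|_{\eta=1,\,x=0}.$$

If $J(\Lambda P)=0$, then $P,P_x,P_t,P_{tx},P_{txx}$ vanish at the origin in turn, so $P=0$. Hence, $P\mapsto J(\Lambda P)$ is an isomorphism of $\mathcal P$ onto $\mathbb R^5$.

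Let $A_0(x)$ solve the ordinary differential equation $\mathcal A(\eta A_0)=0$ with $A_0(0)=A_0'(0)=0$. Let $T_\omega$ be the unique function of the form $\eta A_0+\Lambda P$, with $P\in\mathcal P$, such that

$$JT_\omega=(1,k,\omega,0,0).$$

Then $\mathcal AT_\omega=0$, and $T_\omega$ depends smoothly on $(\rho,\omega)$. We will require that

$$h>0,\qquad 0<\omega<1,\qquad \lambda+h\omega<c_*<r\omega. \tag{2.10}$$

We measure the distance between $U$ and $T_\omega$ at scale $s\le\frac12$ by

$$Z_s(t,x)=s^{-9/2}\,\frac{U-T_\omega}{\Lambda}(s^2t,sx),\qquad [z]_s=\max\Big\{\max_{\mathcal Q}z,\ \max_{\mathcal Q\cap\{t\le-s\}}(-z)\Big\}. \tag{2.11}$$

Note that $[z]_s$ gives no lower bound on $z$ for $t>-s$.

**Theorem 2.3.** *There are absolute constants $K,\delta_0>0$ with the following property. Fix $r,\theta,\lambda,b,c_*,\beta_0,I$, and a compact set $\mathcal K$ of pairs $(\rho,\omega)$ with $\rho\in(0,1]$ that satisfy (2.10). There is $s_*>0$, depending only on these data, such that the following holds for every $s\le s_*$ and every $\rho$.*

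*Suppose that to each $P$ in $\mathcal B=\{P\in\mathcal P:\|P\|\le K+1\}$ we assign a drift $\beta^P$ and a number $\omega^P$ with $(\rho,\omega^P)\in\mathcal K$. Suppose that the resulting functions $Z^P_s\in C(\mathcal Q)$ depend continuously on $P$ and satisfy $[Z_s^P-P]_s\le\delta_0$. Then, for some $P\in\mathcal B$, (2.4) holds with $w_*=\omega^P$ and $\Gamma=h/(rw_*-c_*)$.*

The proof is in Section 3.3.

### 2.3. A Complete Market in Which Consumption Freezes

Let $\rho=1$, and let $dX_t=\bar\beta(X_t)dt+dB_t$ with $X_0=x\in(x_-,x_+)$. Let $\zeta$ be the exit time from this interval. Consider the consumption process

$$c_t=c_*e^{bX_t}\ \text{ for }t<\zeta,\qquad c_t=c_\pm\ \text{ for }t\ge\zeta\text{ if }X_\zeta=x_\pm. \tag{2.12}$$

Define $\bar U$ by (2.6), with $k=\theta$ and with $v$ the minimal probability of ruin for (2.12).

**Theorem 2.4.** *Let $r,\theta>0$ and $\rho=1$. There is $\varepsilon_0\in(0,\theta)$ such that, for all $\lambda,b\in(0,\varepsilon_0)$, there exist constants $c_*,\beta_0,\omega_*$ satisfying (2.10), a smooth $\bar\beta$ equal to $\beta_0$ near $0$ and outside a compact set, and smooth functions $F^q(\eta,x)$ that are affine in $q\in\mathbb R^4$, with the following properties.*

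*(i) $\mathcal AF^q=0$ for $x$ near $0$. The map $(q,\omega)\mapsto JF^q-(1,\theta,\omega,0,0)$ is an affine bijection of $\mathbb R^5$, and it vanishes at a point $(q_*,\omega_*)$.*

*(ii) For $q$ near $q_*$, there are numbers, continuous in $q$, with*
$$x_-<0<x_+,\qquad 0<c_-<c_*e^{bx_-},\qquad c_+>c_*e^{bx_+},$$
*for which the dual $\bar U^q$ satisfies $\bar U^q\le F^q$ on a neighborhood of $(1,0)$. On that neighborhood, equality holds whenever*
$$\eta\le1-C\big(|F^q(1,0)-1|+|F^q_x(1,0)-\theta|\big).$$
*The neighborhood and $C$ do not depend on $q$.*

The proof is in Section 3.4.

### 2.4. Relationship Among the Three Problems

The process (2.12) is a limit of diffusions (2.1). To obtain it, we let $\rho\uparrow1$ and add, outside $[x_-,x_+]$, a strong drift that carries consumption to $c_\pm$ and holds it there. The duals converge under this limit. The five numbers $(q,\omega)$ in Theorem 2.4 then supply the five-dimensional family required by Theorem 2.3.

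## 3. Proofs of the Results in Section 2

### 3.1. Scheme for the Proofs

1. Show that the dual is stable under convergence of consumption and satisfies (2.8) in a viscosity sense; see Lemma 3.1 and Propositions 3.2 and 3.3.
2. Show that closeness to $T_\omega$, up to a heat polynomial, passes from one scale to the next; see Lemma 3.4.
3. Remove the polynomial by Brouwer's theorem, which proves Theorem 2.3.
4. Construct $F^q$ from two ordinary differential equations; see Lemma 3.5. Then prove Theorem 2.4 by verification.
5. Approximate (2.12) by diffusions; see Lemma 3.6. Then deduce Theorem 2.1 and Corollary 2.2.

### 3.2. Stability and the Dual Equation

For a nonnegative, progressively measurable process $c$ with locally integrable paths, let $\Psi(w;c)$ be the minimal probability of ruin. Let $\hat\Psi(y;c)=\inf_{w\ge0}[\Psi(w;c)+yw]$, so that $U(\eta,x)=e^{kx}\hat\Psi(\eta e^{-kx};c)$. Set

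$$\xi_t=e^{-rt-\theta B_t-\theta^2t/2},\qquad \mathcal C(\tau)=\mathbb E\Big[y\int_0^\tau\xi_tc_t\,dt+e^{-\lambda\tau}\Big].$$

Part (ii) of the next lemma is the usual martingale duality for problems with stopping; compare Karatzas and Wang (2000).

**Lemma 3.1.** *(i) For $\varepsilon,T>0$,*

$$\Psi(w+\varepsilon;c')\le\Psi(w;c)+\mathbb P\Big(\int_0^T|c_t-c'_t|\,dt\ge\varepsilon\Big)+e^{-\lambda T}. \tag{3.1}$$

*Consequently, $\hat\Psi(y_n;c^n)\to\hat\Psi(y;c)$ if $y_n\to y>0$ and $\int_0^T|c^n_t-c_t|dt\to0$ in probability for every $T$.*

*(ii) Every strategy satisfies $\mathbb E\int_0^{\tau_0}\xi_tc_tdt\le w$. Hence, $\hat\Psi(y;c)\ge\inf_\tau\mathcal C(\tau)$, with the infimum over all stopping times. If $c$ is positive, bounded, and adapted to $B$, and $\tau$ is a stopping time of $B$, then $\hat\Psi(y;c)\le\mathcal C(\tau)$.*

*Proof.* (i) Use the same strategy in both problems. Outside the event in (3.1), we have $W'>W$ on $[0,T]$, so $\tau_0'\ge\tau_0\wedge T$. This proves (3.1). It follows that $|\hat\Psi(y;c')-\hat\Psi(y;c)|$ is at most $y\varepsilon$ plus the last two terms of (3.1). Also, $\hat\Psi(\cdot;c)$ is concave with values in $[0,1]$, so it is locally Lipschitz on $(0,\infty)$, uniformly in $c$.

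(ii) We have $d(\xi W)+\xi c\,dt=\xi(\pi-\theta W)dB$. Thus, $\xi W+\int_0^\cdot\xi c\,dt$, stopped at $\tau_0$, is a nonnegative local martingale, which gives the first two claims.

For the last claim, start from $w=\mathbb E\int_0^\tau\xi_tc_tdt$. Martingale representation with respect to $B$ gives a strategy for which $\xi_tW_t=\mathbb E[\int_t^\tau\xi_uc_udu\mid\mathcal F_t]>0$ for $t<\tau$. For this strategy, $\tau_0\ge\tau$. ∎

Define

$$L^\pi\varphi=-\lambda\varphi+(rw-c_*e^{bx}+\theta\pi)\varphi_w+\tfrac12\pi^2\varphi_{ww}+\rho\pi\varphi_{wx}+\beta\varphi_x+\tfrac12\varphi_{xx}.$$

**Proposition 3.2.** *The function $v$ is continuous on $[0,\infty)\times\mathbb R$, and it is convex and nonincreasing in $w$. It tends to $0$ as $w\to\infty$, locally uniformly in $x$.*

*Let $\varphi\in C^2$ touch $v$ locally at a point with $w>0$. If it touches from above, then $\inf_\pi L^\pi\varphi\ge0$ there. If it touches from below and $\varphi_{ww}>0$ there, then $\inf_\pi L^\pi\varphi\le0$ there.*

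*Proof.* For a fixed strategy, the paths of $(W,X)$ depend continuously on $(w,x)$. Hence, $\tau_0$ is lower semicontinuous in $(w,x)$, and $\mathbb Ee^{-\lambda\tau_0}$ is upper semicontinuous. So is $v$. For bounded stopping times $\tau=\tau^\pi<\tau_0$, the argument of Bouchard and Touzi (2011) now gives

$$v(w,x)=\inf_\pi\mathbb E\big[e^{-\lambda\tau}v(W_\tau,X_\tau)\big]. \tag{3.2}$$

Indeed, "$\ge$" follows by conditioning on $\mathcal F_\tau$. For "$\le$", take a bounded continuous $f\ge v$. Every state has a neighborhood on which a single strategy costs less than $f+\varepsilon$. Choose a countable subcover, and switch at time $\tau$ to the corresponding strategy. Then let $\varepsilon\downarrow0$ and $f\downarrow v$.

Convexity comes from nearly fair gambles, an idea that goes back to Dubins and Savage (1965). Let $0<w_1<w<w_2$. In (3.2), take a constant $\pi$, and let $\tau$ be the minimum of $1$ and the exit time of $W$ from $(w_1,w_2)$. As $\pi\to\infty$, the process $W_{t/\pi^2}$ converges in law to a Brownian motion. Thus, $\tau\to0$ in probability, and the law of $W_\tau$ tends to the law on $\{w_1,w_2\}$ with mean $w$. Upper semicontinuity yields the convexity inequality.

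In particular, $v$ is continuous in $w>0$. By (3.1), $v(w+\varepsilon,x)\le\liminf v(w_n,x_n)$ whenever $(w_n,x_n)\to(w,x)$, so $v$ is jointly continuous for $w>0$. The budget inequality in Lemma 3.1(ii) forces $\tau_0\to0$ in probability as $w\downarrow0$, uniformly in $\pi$ and locally uniformly in $x$. This gives continuity at $w=0$. The strategy $\pi=0$ gives the limit at infinity, and a bounded convex function on $[0,\infty)$ is nonincreasing.

If $\varphi$ touches from above, apply (3.2) and Itô's formula with a constant $\pi$ over a short time. Suppose next that $\varphi$ touches from below at $z_0$, with $\varphi_{ww}(z_0)>0$ and $\inf_\pi L^\pi\varphi(z_0)>0$. Put $\tilde\varphi=\varphi-|\cdot-z_0|^4$. Because $\tilde\varphi_{ww}(z_0)>0$, the function $\inf_\pi L^\pi\tilde\varphi$ is continuous near $z_0$. For some $\varepsilon>0$, it is therefore at least $\varepsilon$ on a small ball, and $\tilde\varphi\le v-\varepsilon$ on the boundary of that ball. Let $\tau$ be the minimum of $1$ and the exit time from the ball. Itô's formula shows that the right side of (3.2) is at least $v(z_0)+\varepsilon e^{-\lambda}$, a contradiction. ∎

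By Lemma 3.1, $U$ is continuous. By Proposition 3.2,

$$V(w,x):=e^{kx}v(w,x)=\sup_{\eta>0}\,[U(\eta,x)-\eta w]. \tag{3.3}$$

**Proposition 3.3.** *Let a smooth $f$ touch $U$ locally at $(\eta_0,x_0)\in(0,\infty)\times I$. The following hold at that point.*

*(i) If $f$ touches from below and $U<e^{kx_0}$, then $\mathcal Af\le0$.*

*(ii) If $f$ touches from above and $f_\eta>0>f_{\eta\eta}$, then $\mathcal Af+(1-\rho^2)f_{\eta x}^2/(2|f_{\eta\eta}|)\ge0$.*

*Proof.* Since $k\rho=\theta$, for $x\in I$ we have

$$e^{kx}L^\pi(e^{-kx}\varphi)=(h-r)\varphi+(rw-c_*e^{bx})\varphi_w+(\beta_0-k)\varphi_x+\tfrac12\varphi_{xx}+\rho\pi\varphi_{wx}+\tfrac12\pi^2\varphi_{ww}. \tag{3.4}$$

In case (i), we may subtract a multiple of $(\eta-\eta_0)^2$ from $f$. So we assume $f_{\eta\eta}<0$ in both cases. Put $w_0=f_\eta(\eta_0,x_0)$. For small $\varepsilon$, the function $\varphi(w,x)=\max_{|\eta-\eta_0|\le\varepsilon}[f(\eta,x)-\eta w]$ is smooth near $(w_0,x_0)$. At that point, $\varphi=f-\eta_0f_\eta$ and

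$$\varphi_w=-\eta_0,\quad\varphi_x=f_x,\quad\varphi_{ww}=-\frac1{f_{\eta\eta}},\quad\varphi_{wx}=\frac{f_{\eta x}}{f_{\eta\eta}},\quad\varphi_{xx}=f_{xx}-\frac{f_{\eta x}^2}{f_{\eta\eta}}.$$

The infimum of (3.4) over $\pi$ therefore equals the expression in (ii). By Proposition 3.2, it remains to show that $w_0>0$ and that $\varphi$ touches $V$ from the appropriate side.

In case (i), the infimum in (2.6) is attained at some $w_1>0$. Near $(\eta_0,x_0)$, we have $f(\eta,x)\le V(w,x)+\eta w$ for all $w$, with equality at $(\eta_0,w_1,x_0)$. Hence, $w_1=w_0$, and $\varphi$ touches $V$ from below.

In case (ii), the concave function $\eta\mapsto U(\eta,x)-\eta w$ is strictly smaller at $\eta_0\pm\varepsilon$ than at $\eta_0$ when $(w,x)=(w_0,x_0)$. By continuity, this remains true for nearby $(w,x)$. The supremum in (3.3) is then attained in $[\eta_0-\varepsilon,\eta_0+\varepsilon]$, so $\varphi$ touches $V$ from above. ∎

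### 3.3. Proof of Theorem 2.3

Write $T=T_\omega$. Evaluating $\mathcal AT=0$ and its $\eta$-derivative at $(1,0)$ gives

$$T_{xx}-k^2=2(\lambda+h\omega-c_*)<0,\qquad T_{\eta\eta}=-(r\omega-c_*)/h<0.$$

Thus, on a neighborhood of $(\eta,x)=(1,0)$, and uniformly on $\mathcal K$,

$$T(1,x)\le e^{kx},\qquad T_\eta\ge1/C,\qquad T_{\eta\eta}\le-1/C,\qquad|T_{\eta x}|\le C(|t|+x^2). \tag{3.5}$$

Let $\Pi$ be the orthogonal projection onto $\mathcal P$ in $L^2([-1,-\frac12]\times[-1,1])$. For $\kappa\le\frac14$, put $Dz(t,x)=\kappa^{-9/2}z(\kappa^2t,\kappa x)$. Then $Z_{\kappa s}=DZ_s$, and $D$ is invertible on $\mathcal P$. The functional $[\cdot]_s$ is subadditive, and for an absolute constant $C_0$,

$$\|\Pi z\|\le C_0[z]_s,\qquad[P]_s\le\|P\|,\qquad\|D^{-1}P\|\le\tfrac12\|P\|. \tag{3.6}$$

**Lemma 3.4.** *There are absolute constants $\kappa\in(0,\frac14)$ and $C_1$ with the following property. For each $K$, there is $s_*\in(0,\kappa^3)$, depending only on $K$ and the data of Theorem 2.3, such that the following holds. If $s\le s_*$, $\|P\|\le K$, and $[Z_s-P]_s\le1$, then $P'=\Pi Z_{\kappa s}$ satisfies*

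$$[Z_{\kappa s}-P']_{\kappa s}\le1,\qquad\|D^{-1}P'-P\|\le C_1.$$

*Proof.* Put $z=Z_s-P$. Let $\ell\in(0,\frac14)$ be a small absolute constant, to be fixed in Step 5, and set $\kappa=\ell^6$ and $\varepsilon=\kappa^5$. We take $s$ small after $\ell$ and $K$ have been fixed.

*Step 1: Differential inequalities.* Consider the points $(s^2t,sx)$ with $(t,x)\in\mathcal Q$ and $t<-s^2$. By (3.5), $T$ lies below the obstacle in (2.6) by at least $s^4/C$ at these points, while $U-T\le C(K+1)s^{9/2}$. So $U$ lies strictly below the obstacle there. By Proposition 3.3(i) and (2.9), $z$ is a continuous viscosity supersolution of the heat equation in the interior of $\mathcal Q\cap\{t<-s^2\}$. It therefore obeys the minimum principle there, and its mollifications are classical supersolutions.

Next, let a smooth $\chi$ with $C^2$ norm at most $M$ touch $z$ from above at any interior point of $\mathcal Q$. Then

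$$f=T+s^{9/2}\Lambda\cdot(P+\chi)(t/s^2,x/s)$$

touches $U$ from above. At the contact point, (3.5) gives

$$f_\eta=T_\eta+O(s^{5/2}),\qquad f_{\eta\eta}=T_{\eta\eta}+O(s^{1/2}),\qquad f_{\eta x}=O(s^{3/2}).$$

For small $s$, Proposition 3.3(ii) applies, and its nonlinear term is $O(s^3)$. Since $\mathcal Af=\frac12\Lambda s^{5/2}(\chi_{xx}-\chi_t)$, we obtain

$$\chi_t-\chi_{xx}\le C_{K,M}\,s^{1/2}\quad\text{at the contact point.} \tag{3.7}$$

*Step 2: Extension of the lower bound.* We have $z\ge-1$ for $t\le-s$, and $z\ge-Cs^{-9/2}$ on $\mathcal Q$ because $U\ge0$. Let $N=1/(4s)$. The minimum principle on $[-s,-s^2)\times[-1,1]$ gives

$$z\ge-1-2Cs^{-9/2}e^{N^2(t+s)-N}\cosh(Nx).$$

For $|x|\le\frac12$, the last term is at most $2Cs^{-9/2}e^{-N/4}$ in absolute value. Thus, for small $s$, we have $z\ge-2$ whenever $|x|\le\frac12$ and $t<-s^2$.

*Step 3: A good initial time.* Let $u$ be a mollification of $1-z$, and let $\varphi\in C_c^\infty(-1,1)$ equal $1$ on $[-\frac34,\frac34]$. On $[-2\ell,-\ell]\times\operatorname{supp}\varphi$, we have $0\le u\le2$ and $u_t\le u_{xx}$. Multiplying by $u\varphi^2$ and integrating by parts gives

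$$\int_{-2\ell}^{-\ell}\!\int u_x^2\varphi^2\,dx\,dt\le C$$

with an absolute constant. Hence, $\int u_x^2\varphi^2dx\le C/\ell$ at some time. Removing the mollification, we find $t_0\in[-2\ell,-\ell]$ such that

$$|z(t_0,x)-z(t_0,x')|\le C(|x-x'|/\ell)^{1/2},\qquad|x|,|x'|\le\tfrac34.$$

We can therefore choose a smooth $H_0:\mathbb R\to[-1,1]$ within $\varepsilon$ of $z(t_0,\cdot)$ on $[-\frac12,\frac12]$, with $C^4$ norm bounded in terms of $\ell$ alone. Let $H$ be the bounded solution of the heat equation for $t\ge t_0$ with $H(t_0,\cdot)=H_0$.

*Step 4: Comparison with $H$.* Now let $N=1/(32\ell)$ and $S=6e^{N^2(t-t_0)-N/2}\cosh(Nx)$. This function solves the heat equation. For $t_0\le t\le2\ell$, it is at least $3$ when $|x|=\frac12$, and at most $6e^{-N/8}$ when $|x|\le\frac14$. By Step 2 and the minimum principle,

$$z\ge H-\varepsilon-S\qquad\text{for }t_0\le t<-s^2,\ |x|\le\tfrac12. \tag{3.8}$$

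Choose a smooth nondecreasing $g(t)$ with $g=0$ for $t\le\ell$ and $g(2\ell)=2$. Put

$$\chi=H+\varepsilon+S+\varepsilon(t-t_0)+g(t).$$

Then $\chi_t-\chi_{xx}\ge\varepsilon$, and $z\le\chi$ on the whole boundary of $[t_0,2\ell]\times[-\frac12,\frac12]$. A positive maximum of $z-\chi$ would be interior and at most $2$. Adding it to $\chi$ would contradict (3.7) for small $s$, since the $C^2$ norm of $\chi$ is bounded in terms of $\ell$. Hence,

$$z\le H+2\varepsilon+S\qquad\text{for }t_0\le t\le\ell,\ |x|\le\tfrac12. \tag{3.9}$$

*Step 5: The next scale.* Let $P_H\in\mathcal P$ be the Taylor polynomial of $H$ of degree four at the origin. Since $|H|\le1$ and $t_0\le-\ell$, derivative estimates for the heat equation bound $\|P_H\|$ in terms of $\ell$. They also give $|H-P_H|\le C\kappa^5\ell^{-5/2}$ for $|t|\le\kappa^2$ and $|x|\le\kappa$.

As $s<\kappa^3$, the inequality $t\le-\kappa s$ implies $\kappa^2t<-s^2$. Therefore, (3.8) and (3.9) yield

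$$[D(z-P_H)]_{\kappa s}\le C\ell^{1/2}+2\ell^3+6\ell^{-27}e^{-1/(256\ell)},$$

with an absolute $C$. Fix $\ell$ so that the right side is at most $1/(1+C_0)$. Since $P'=D(P+P_H)+\Pi D(z-P_H)$, both conclusions follow from (3.6). ∎

*Proof of Theorem 2.3.* Take $K=2C_1$, $\delta_0=1/(1+C_0)$, and $s_*$ from Lemma 3.4. For $P\in\mathcal B$, put $s_n=\kappa^ns$ and $P_n=\Pi Z^P_{s_n}$. Let $d_n$ be the radial projection of $D^{-1}P_{n+1}-P_n$ onto the closed ball of radius $C_1$. Following the Lyapunov–Perron method, define

$$\mathcal G(P)=P_0+\sum_{n\ge0}D^{-n}d_n.$$

By (3.6), the series converges uniformly and has norm at most $K$, and $\|P_0-P\|\le C_0\delta_0\le1$. Thus, $P\mapsto P-\mathcal G(P)$ is a continuous map of $\mathcal B$ into itself. By Brouwer's theorem, $\mathcal G(P)=0$ for some $P$.

For this $P$, we claim that for every $n$,

$$P_n=-\sum_{i\ge0}D^{-i}d_{n+i},\qquad[Z_{s_n}-P_n]_{s_n}\le1.$$

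Both statements hold for $n=0$. If they hold for $n$, then $\|P_n\|\le K$, so Lemma 3.4 applies. It gives the second statement for $n+1$ and shows that $d_n=D^{-1}P_{n+1}-P_n$. Then $P_{n+1}=D(P_n+d_n)$, which is the first statement for $n+1$.

It follows that $|Z_{s_n}(t,0)|\le K+1$ for $-1\le t\le-\kappa^2$ and all $n$. Hence, with $\omega=\omega^P$ and $\Gamma=h/(r\omega-c_*)$,

$$U(\eta,0)=1-\omega(1-\eta)-\frac{(1-\eta)^2}{2\Gamma}+O\big((1-\eta)^{9/4}\big)\qquad\text{as }\eta\uparrow1. \tag{3.10}$$

The function $U(\cdot,0)$ is concave, nondecreasing, and at most $1$, so it equals $1$ for $\eta\ge1$. For $w\le\omega$, the supremum in (3.3) is attained at $\eta=1$, and $v(w,0)=1-w$. As $w\downarrow\omega$, concavity and (3.10) place the maximizer within $O(w-\omega)$ of $1$. Maximizing the quadratic expansion then gives the second line of (2.4). ∎

### 3.4. Proof of Theorem 2.4

In this section, $\rho=1$ and $k=\theta$. Let $p>1$ solve $\frac12\theta^2p(p-1)=\lambda+(r-\lambda)p$, and put $m=p-1$. Let $A$ and $j$ solve

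$$\tfrac12A''+(\bar\beta-\theta)A'-rA+c_*e^{bx}=0,\qquad\tfrac12j''+(\bar\beta-p\theta)j'=0, \tag{3.11}$$

with $q=(A(0),A'(0),j(0),j'(0))$. Write $y=e^{-\theta x}$, and define

$$F^q(\eta,x)=\eta A-\eta^py^mj.$$

By the equation for $p$, we have $\mathcal AF^q=0$ wherever $\bar\beta=\beta_0$. We will use the following functions of $x$, the last one only where $R\ge0$:

$$R=my^pj,\qquad\Omega=F^q_\eta(1,x)=A-py^mj,\qquad\Phi=yF^q(1,x)=y\Omega+R,$$

$$\Delta=yA-\tfrac pmR^{1/p}=y\Omega-\tfrac pm\big(R^{1/p}-R\big).$$

Given $\omega\in(0,1)$, $h\ge0$, and a nonnegative $\gamma\in C_c^\infty((-\infty,0))$, set

$$\beta_0=\frac{r-\lambda+\theta^2/2-h}{\theta},\qquad\bar\beta=\beta_0-\gamma,\qquad c_*=r\omega-hp(1-\omega),$$

$$q_*=\Big(\frac{p-\omega}m,\ \frac{p\theta}m,\ \frac{1-\omega}m,\ \frac\theta m+\theta(1-\omega)\Big).$$

Then $JF^{q_*}=(1,\theta,\omega,0,0)$. The first four entries follow by substitution. For the fifth, differentiate $\mathcal AF=0$ in $\eta$ to get $\frac12F_{\eta xx}=r\omega+hF_{\eta\eta}-c_*$ at $(1,0)$, and note that $F_{\eta\eta}=-p(1-\omega)$ there. In particular, $\Phi(0)=1$ and $\Phi'(0)=0$.

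**Lemma 3.5.** *One can choose $\omega$, $h>0$, $\gamma$, and $\varepsilon_0\in(0,\theta)$ so that, for all $\lambda,b\in(0,\varepsilon_0)$, (2.10) holds and, for $q=q_*$, there are $x_-<0<x_+$ such that*

*(a) $R>0$ and $\Omega>0$ on $[x_-,x_+]$;*

*(b) $\Phi<1$ on $[x_-,x_+]\setminus\{0\}$, and $\Phi''(0)<0$;*

*(c) $x_-$ and $x_+$ are simple zeros of $\Delta$;*

*(d) $rA(x_-)<c_*e^{bx_-}$ and $rA(x_+)>c_*e^{bx_+}$.*

*Proof.* We first verify (a)–(d) in a limiting case. Let $\lambda=b=h=0$. Replace $\gamma$ by a point mass of size $-\frac12\log(1-\delta)$ at the point where $y=2$. This means that $A$ and $j$ are continuous there, and that their derivatives are multiplied by $1-\delta$ as $y$ increases through $2$.

In this case, $m=2r/\theta^2$, $\beta_0=p\theta/2$, and $c_*=r\omega$. On either side of $y=2$, the function $A-\omega$ is a combination of $y^{-1}$ and $y^m$, and $j$ is a combination of $1$ and $y^{-p}$. Put

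$$R_0=1-\frac{m\omega}p,\qquad\bar\delta=\frac{2^p\omega}{pR_0},\qquad\nu(y)=\big((y/2)^p-1\big)^+.$$

Fix $\omega$ so small that $\bar\delta<1-2^{-m}$, and let $0\le\delta<\bar\delta$. The initial data and the transmission condition give

$$R=R_0-\frac{\omega y^p}p+\delta R_0\,\nu(y),\qquad\Omega=\omega-\delta R_0(1-\bar\delta)\frac{\nu(y)}y. \tag{3.12}$$

Hence, $\Phi_y=\omega(1-y^m)$ for $y<2$, and $\Phi_y=\omega(1-(1-\delta)y^m)<0$ for $y>2$. This proves (b) on the whole line.

*The right endpoint.* For $0<y<1$, we have $\Omega=\omega$ and $0<R<1$. The function $\Delta$ is negative near $y=0$. It is positive at $y=1$ because $(1-\omega)^{1/p}<1-\omega/p$. In between,

$$\Delta_y=\omega+\frac{\omega y^m}m\big(R^{-m/p}-p\big)>\omega(1-y^m)>0.$$

So $\Delta$ has a simple zero $x_+>0$, and $rA>r\Omega=c_*$ there.

*The left endpoint.* For $y\ge2$, we have $R=R_0[1-\bar\delta-(\bar\delta-\delta)\nu(y)]$. Thus, $R$ is positive up to a simple zero $\bar y(\delta)>2$, and $\bar y(\delta)\to\infty$ as $\delta\uparrow\bar\delta$. By (3.12), the value of $\Omega$ at $\bar y(\delta)$ is continuous in $\delta$, equals $\omega$ at $\delta=0$, and tends to $-\infty$ as $\delta\uparrow\bar\delta$. Let $\delta_*$ be the first $\delta$ at which it vanishes. For $\delta=\delta_*$, both $A$ and $\Delta$ vanish at $\bar y(\delta_*)$.

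The $y$-derivative of $R^{1/p}$ tends to $-\infty$ as $y\uparrow\bar y(\delta)$, uniformly for $\delta$ near $\delta_*$. We can therefore choose $y'\in(2,\bar y(\delta_*))$ so that $\Delta_y>0$ and $A<\omega$ on $[y',\bar y(\delta))$ for all $\delta$ near $\delta_*$. In particular, $\Delta<0$ at $y'$ when $\delta=\delta_*$.

Now fix $\delta$ slightly below $\delta_*$. Then $\Delta$ is still negative at $y'$, while $\Delta=y\Omega>0$ at $\bar y(\delta)$. Between these points, $\Delta$ has a simple zero, which defines $x_-$, and $rA<c_*$ there. Finally, $\Omega$ is nonincreasing in $y$, so it is positive up to $\bar y(\delta)$. This proves (a), (c), and (d) in the limiting case.

*Perturbation.* Replace the point mass by a narrow smooth bump $\gamma\ge0$ with the same integral, and let $h,\lambda,b$ be small and positive. Multiplying $A'$ and $j'$ by $\exp(-2\int_0^x\gamma)$ turns (3.11) into a first-order linear system whose coefficients converge almost everywhere and locally boundedly. Hence, $A$ and $j$ converge to the functions above locally uniformly, and in $C^2$ away from $y=2$. The identities $\Phi(0)=1$ and $\Phi'(0)=0$ hold exactly, so (a)–(d) persist. Also, (2.10) holds when $h$ and $\lambda$ are small. Fix $\gamma$ and $h$, and then $\varepsilon_0$. ∎

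*Proof of Theorem 2.4.* Use the data of Lemma 3.5, with $\omega_*=\omega$.

(i) It remains to show that the linear part of the map is injective. A difference of two functions $F^q$ has the form $\eta A_1-\eta^pA_2$. Suppose that entries $1,2,4,5$ of its image under $J$ vanish. Then, at $x=0$,

$$A_1=A_2,\qquad A_1'=A_2',\qquad A_1'=pA_2',\qquad A_1''=pA_2''.$$

Thus, $A_1'=A_2'=0$ there, and the differential equations give $A_1''=2rA_1$ and $A_2''=2(r+mh)A_2$. Since $r\ne p(r+mh)$, all the initial data vanish. The third entry then determines $\omega$.

(ii) By (c), the zeros $x_\pm$ continue continuously for $q$ near $q_*$, and (a) and (d) persist. Set $c_\pm=rA(x_\pm)>0$. Since $j>0$, the function $F^q_\eta$ decreases in $\eta$. By (a), there are $\eta_1>1$ and $C$, independent of $q$, such that

$$F^q_\eta\ge1/C\quad\text{on }(0,\eta_1]\times[x_-,x_+]. \tag{3.13}$$

Put $z_0=rp/m=\lambda+\frac12\theta^2p$. The dual of the solution of Young (2004) for unit consumption is the $C^1$ function

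$$G(z)=\frac zr-\frac1m\Big(\frac z{z_0}\Big)^p\ \text{ for }z\le z_0,\qquad G(z)=1\ \text{ for }z\ge z_0.$$

Fix $\eta\le\eta_1$ and $x\in(x_-,x_+)$, and put $Y_t=\eta e^{-\theta x}e^{\lambda t}\xi_t$. The process $Y_te^{\theta X_t}$ starts at $\eta$ and has logarithmic derivative $-h-\theta\gamma(X_t)$, so it decreases. Define

$$\Xi_t=Y_tA(X_t)-Y_t^pj(X_t)=e^{-\theta X_t}F^q(Y_te^{\theta X_t},X_t)\quad\text{for }t<\zeta,$$

and $\Xi_t=G(c_tY_t)$ for $t\ge\zeta$. The equation $\Delta(x_\pm)=0$ says that $mj(x_\pm)=(c_\pm/z_0)^p$, and (3.13) then gives $c_\zeta Y_\zeta<z_0$. Hence, $\Xi$ is continuous at $\zeta$. It is also bounded.

Consider

$$M_t=\int_0^te^{-\lambda u}Y_uc_u\,du+e^{-\lambda t}\Xi_t.$$

By Itô's formula and (3.11), its drift vanishes before $\zeta$. After $\zeta$, the drift is $e^{-\lambda t}(c_tY_t-\lambda)\mathbf 1_{\{c_tY_t>z_0\}}\ge0$. Since $\sup_t|M_t|$ is integrable, $M$ is a uniformly integrable submartingale. It is a martingale up to $\tau^*=\inf\{t\ge\zeta:c_tY_t\ge z_0\}$.

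Apply Lemma 3.1(ii) with dual variable $Y_0$. We get $\hat\Psi(Y_0;c)\le\mathcal C(\tau^*)=M_0$, that is, $\bar U^q\le F^q$. If $F^q(\eta,x')\le e^{\theta x'}$ for every $x'\in[x_-,x_+]$, then $\Xi\le1$ at all times. In that case, $M_0\le\mathbb EM_\tau\le\mathcal C(\tau)$ for every stopping time $\tau$, so $\bar U^q(\eta,x)=F^q(\eta,x)$.

Finally, by (b), for $q$ near $q_*$, the function $\Phi$ is concave on a fixed neighborhood of $0$ and less than $1$ elsewhere on $[x_-,x_+]$. Thus,

$$\max_{[x_-,x_+]}\Phi\le1+C\big(|\Phi(0)-1|+|\Phi'(0)|\big).$$

Together with (3.13), this gives the stated sufficient condition for equality. ∎

### 3.5. Proofs of Theorem 2.1 and Corollary 2.2

Take the objects of Theorem 2.4, and define $\bar x_\pm$ by $c_\pm=c_*e^{b\bar x_\pm}$. Then $\bar x_-<x_-<x_+<\bar x_+$. Fix $g\in C^\infty(\mathbb R)$ that is positive on $(0,1)$, negative on $(1,2)$, and zero elsewhere. Put

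$$g_q(x)=g\Big(\frac{x-x_+}{\bar x_+-x_+}\Big)-g\Big(\frac{x-x_-}{\bar x_--x_-}\Big),\qquad\beta^{n,q}=\bar\beta+ng_q.$$

These drifts are smooth. They equal $\beta_0$ on a fixed interval $I\ni0$ and outside a compact set.

**Lemma 3.6.** *Let $n_i\to\infty$, $\rho_i\to1$, $q_i\to q$, and $x_i\to x\in(x_-,x_+)$. Let $X^i$ solve (2.5) with drift $\beta^{n_i,q_i}$, correlation $\rho_i$, and initial value $x_i$. Almost surely, $c_*e^{bX^i}$ converges to the process (2.12) in $L^1[0,T]$ for every $T$.*

*Proof.* We argue pathwise. Let $\bar X^i$ have the same noise and initial value as $X^i$, but drift $\bar\beta$. By Gronwall's inequality, $\bar X^i$ converges locally uniformly to the process $X$ of Section 2.3. Since $X^i=\bar X^i$ until they leave $[x_-(q_i),x_+(q_i)]$, we have $X^i_t\to X_t$ for $t<\zeta$.

The paths $X^i_t-n_i\int_0^tg_{q_i}(X^i_u)du$ are equicontinuous on $[0,T]$. Consider a compact interval of positive length on which $g_q>0$. For large $i$, the path $X^i$ can neither cross this interval downward nor remain in it for a prescribed positive length of time. The symmetric statement holds where $g_q<0$. In particular, the $X^i$ are uniformly bounded on $[0,T]$.

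Suppose that $X_\zeta=x_+$; the other case is symmetric. Let $t\in(\zeta,T]$. Almost surely, $X$ exceeds $x_+$ immediately after $\zeta$. So there are $t_1\in(\zeta,t)$ and $\varepsilon>0$ such that $X>x_-$ on $[0,t_1]$ and $x_++2\varepsilon<\min(X_{t_1},\bar x_+)$.

Since $g_{q_i}\ge0$ on $[x_-(q_i),\bar x_+(q_i)]$, we have $X^i\ge\bar X^i$ until $X^i$ leaves that interval. Hence, for large $i$, the path $X^i$ reaches $x_++2\varepsilon$ by time $t_1$. By the second paragraph, it then stays above $x_++\varepsilon$, and at time $t$ it lies in any prescribed neighborhood of $\bar x_+$. Thus, $X^i_t\to\bar x_+$. Dominated convergence finishes the proof. ∎

*Proof of Theorem 2.1.* The number $h$ depends continuously on $\rho$. Choose a compact neighborhood $\mathcal K$ of $(1,\omega_*)$ in $(0,1]\times(0,1)$ on which (2.10) holds, and let $s_*$ be given by Theorem 2.3.

We first work with $\rho=1$. For $P\in\mathcal B$ and small $s\le s_*$, put $\tilde P(t,x)=s^{9/2}P(t/s^2,x/s)$. By Theorem 2.4(i), the equation

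$$J(F^q-T_\omega)=J(\Lambda\tilde P)$$

defines $(q^P,\omega^P)=(q_*,\omega_*)+O(s^{1/2})$, continuously in $P$. For this pair, $(F^q-T_\omega)/\Lambda$ solves the heat equation near the origin, with derivatives bounded uniformly in $P$ and $s$. Its Taylor polynomial of degree four is $\tilde P$. Hence,

$$s^{-9/2}\,\frac{F^q-T_\omega}\Lambda(s^2t,sx)=P(t,x)+O(s^{1/2})\quad\text{on }\mathcal Q.$$

Moreover, $|F^q(1,0)-1|+|F^q_x(1,0)-\theta|=O(s^{7/2})$, whereas the rescaled condition $t\le-s$ means that $\eta\le e^{-2hs^3}$. For small $s$, Theorem 2.4(ii) therefore gives $\bar U^q\le F^q$ on the rescaled square, with equality for $t\le-s$. Let $\bar Z^P_s$ be defined by (2.11) with $\bar U^q$ in place of $U$. We can now fix $s$ so small that

$$[\bar Z^P_s-P]_s\le\delta_0/2\qquad\text{for all }P\in\mathcal B. \tag{3.14}$$

Next, let $Z^P_s$ correspond to the correlation $\rho$, the drift $\beta^{n,q^P}$, and the number $\omega^P$. We claim that there are $n$ and $\rho_0<1$ such that $[Z^P_s-P]_s\le\delta_0$ for all $P\in\mathcal B$ and $\rho\in(\rho_0,1)$. Otherwise, one of the two inequalities in this bound fails along a sequence $(n_i,\rho_i,P_i,t_i,x_i)$ with $n_i\to\infty$ and $\rho_i\to1$. Pass to a subsequence along which $(P_i,t_i,x_i)\to(P,t,x)$. By Lemmas 3.1(i) and 3.6, $Z^{P_i}_s(t_i,x_i)\to\bar Z^P_s(t,x)$, which contradicts (3.14).

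Fix this $n$ and any $\rho\in(\rho_0,1)$. By Gronwall's inequality and Lemma 3.1(i), $Z^P_s(t,x)$ is jointly continuous in $(P,t,x)$. Theorem 2.3 now yields a $P$ for which (2.4) holds. The required growth rate is

$$a(c)=b\,\beta^{n,q^P}\!\big(b^{-1}\log(c/c_*)\big)+\tfrac12b^2,\qquad a_0=b\beta_0+\tfrac12b^2.$$

Condition (2.10) gives $w_*\in(c_*/r,1)$ and $\Gamma>0$. Finally, $b<\theta$ gives $\mu-r>\sigma b\rho$. ∎

*Proof of Corollary 2.2.* Part (ii) follows from (3.10). For (i), let $f$ be such a solution, written in the variables $(w,x)$. For every strategy, $e^{-\lambda t}f(W_t,X_t)$ is a bounded local submartingale before $\tau_0$. Hence, $f\le v$.

For the reverse inequality, choose $N$ so large that $\chi(x)=N+x^2$ satisfies $L^\pi\chi\le0$. This is possible because $\beta$ is bounded and $L^\pi\chi$ does not depend on $\pi$. Suppose that $M=\sup(v-f-\varepsilon\chi)>0$ for some $\varepsilon>0$. By Proposition 3.2 and $f\ge0$, the supremum is attained at a point with $w>0$. There, $f+\varepsilon\chi+M$ touches $v$ from above, yet

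$$\inf_\pi L^\pi(f+\varepsilon\chi+M)\le-\lambda M<0.$$

This contradicts Proposition 3.2. Thus, $f=v$, which is impossible by (2.4). ∎

## 4. Summary and Conclusions

For the level-dependent growth rates considered here, the minimal probability of ruin remains continuous and convex in wealth (Proposition 3.2). For small $\lambda$ and $b$ and for $\rho<1$ close to $1$, we constructed smooth growth rates for which twice differentiability, strict convexity, and smooth pasting all fail. Near the singular point, the equation is that of Bayraktar and Young (2011), so their regularity theorem depends on the global structure of their model.

Our growth rate is selected by a fixed-point argument, and we do not claim that the singularity persists under arbitrary perturbations of it. Theorem 2.3 holds for every $\rho\in(0,1]$, but we verified its hypothesis only for $\rho$ near $1$. Whether such examples exist for every positive correlation is not settled here.

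## References

Bayraktar, E., X. Hu, and V. R. Young (2011), Minimizing the probability of lifetime ruin under stochastic volatility, *Insurance: Mathematics and Economics*, 49 (2): 194–206.

Bayraktar, E. and V. R. Young (2008), Mutual fund theorems when minimizing the probability of lifetime ruin, *Finance Research Letters*, 5 (2): 69–78.

Bayraktar, E. and V. R. Young (2011), Proving regularity of the minimal probability of ruin via a game of stopping and control, *Finance and Stochastics*, 15 (4): 785–818; arXiv:0704.2244.

Bouchard, B. and N. Touzi (2011), Weak dynamic programming principle for viscosity solutions, *SIAM Journal on Control and Optimization*, 49 (3): 948–962.

Bricmont, J. and A. Kupiainen (1994), Universality in blow-up for nonlinear heat equations, *Nonlinearity*, 7: 539–575.

Caffarelli, L. A. (1989), Interior a priori estimates for solutions of fully non-linear equations, *Annals of Mathematics*, 130: 189–213.

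Chen, A., C. Mereu, and R. Stelzer (2014), Optimal investment with time-varying stochastic endowments, arXiv:1406.6245 (later version with C. Belak).

Dubins, L. E. and L. J. Savage (1965), *How to Gamble If You Must*, McGraw-Hill, New York.

Duffie, D., W. Fleming, H. M. Soner, and T. Zariphopoulou (1997), Hedging in incomplete markets with HARA utility, *Journal of Economic Dynamics and Control*, 21: 753–782.

Karatzas, I. and H. Wang (2000), Utility maximization with discretionary stopping, *SIAM Journal on Control and Optimization*, 39 (1): 306–329.

Kramkov, D. and M. Sîrbu (2006), On the two-times differentiability of the value functions in the problem of optimal investment in incomplete markets, *Annals of Applied Probability*, 16 (3): 1352–1384.

Merle, F. and H. Zaag (1997), Stability of the blow-up profile for equations of the type $u_t=\Delta u+|u|^{p-1}u$, *Duke Mathematical Journal*, 86: 143–195.

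Savin, O. (2007), Small perturbation solutions for elliptic equations, *Communications in Partial Differential Equations*, 32: 557–578.

Young, V. R. (2004), Optimal investment strategy to minimize the probability of lifetime ruin, *North American Actuarial Journal*, 8 (4): 105–126.
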